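# Delay margins of the distributed actor–critic algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how stale the messages in a distributed two time scale actor–critic algorithm may be. The Markov decision process is finite, with costs in $[0,1]$ and discount factor $\alpha$. All components are updated at every step, and a delay is measured by the sum of the actor step-sizes that it spans. With an exponential actor, the algorithm converges to the optimum under arbitrary non-anticipative delays of size $(1-\alpha)^{3/2}/200$ on the links into the actor and $(1-\alpha)^{5/2}/200$ on the links into the critic. For $\alpha$ near 1, examples with adaptively chosen delays show that each bound is optimal up to a constant factor. The second uses out-of-order delivery. The projected actor of Borkar and Konda is less tolerant: deterministic out-of-order delays of size $O((1-\alpha)^3)$ can make it oscillate forever.

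**Keywords.** Actor–critic algorithm; stochastic approximation; communication delays; Markov decision processes; counterexamples.

## 1. Introduction

Simulation-based algorithms for Markov decision processes (MDPs) lend themselves to parallel computation, in which a processor must often work with outdated values. For discounted Q-learning this does not affect convergence. Tsitsiklis (1994) showed that the delays may depend on the past and grow in any manner, as long as old information is eventually discarded.

Less is known for the actor–critic algorithm. Borkar & Konda (1997) formulated it as a two time scale stochastic approximation and gave a distributed version with a separate delay on every link: from critic to critic, from critic to actor, and from actor to critic. They took these delays to be bounded and remarked that a moment condition would also do. Boundedness or moment conditions also underlie later analyses (Borkar 1998; Konda & Borkar 1999; Shen *et al* 2023).

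Redder *et al* (2023), who treat general stochastic approximations under very weak moment conditions, isolate what such hypotheses achieve. The sum of the step-sizes over a delay, which we call its *age*, tends to zero, so that the delay disappears from the limiting differential equation. We ask what happens when the age does not tend to zero.

We first consider the exponential form of the actor, which is the tabular natural policy gradient update (Kakade 2002; Agarwal *et al* 2021). Without delays it has the same limiting differential equation as the actor of Borkar and Konda. Let the costs lie in $[0,1]$ and let all components be updated at every step. We show that the largest age tolerated on all MDPs, under all non-anticipative delays, is of order

$$(1-\alpha)^{3/2}\ \text{ for data read by the actor},\qquad (1-\alpha)^{5/2}\ \text{ for data read by the critic}$$

as the discount factor $\alpha$ tends to 1. Below these margins the algorithm converges to the optimum, whatever the numbers of states and actions (theorem 1). A constant factor above either of them, the delays can prevent learning altogether: with small initial step-sizes, the policy loses a fifth of the whole range of the cost at every iteration (theorem 2). These delays depend on the past iterates. They preserve the order of messages in the first case, but not in the second.

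We then consider the projected actor of Borkar and Konda itself. On an MDP with three states, it can be made to oscillate forever by deterministic out-of-order delays of age $O((1-\alpha)^3)$ (theorem 3). Thus two actors with the same limiting equation have delay margins of different orders. We prove no matching convergence theorem for the projected actor.

The closest earlier counterexamples are those of Williams & Baird (1993), in which asynchronous policy iteration cycles because greedy improvements and evaluations are performed in a bad order. Here the actor is incremental, the time scales are separated, and no component misses an update. On the positive side, it is classical that gradient methods converge when the product of step-size and delay is small relative to the smoothness and dimension of the problem (Bertsekas & Tsitsiklis 1989, ch. 7). To obtain sharp, dimension-free margins we build on the total variance argument of Sobel (1982) and Azar *et al* (2013). The main new step is to show that the rate of policy improvement at each state changes slowly on a logarithmic scale. It can therefore serve as a weight against which the errors caused by delays are measured.

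Section 2 describes the algorithm. Section 3 contains the variance estimates, and § 4 the convergence theorem. The counterexamples are in § 5, and some open questions in § 6.

## 2. MDPs and the distributed algorithm

Let $S$ and $A$ be finite sets of states and actions. Let $p(i,j,u)$ be the probability of moving from $i$ to $j$ under action $u$, and $k(i,u)\in[0,1]$ the running cost. The discount factor is $\alpha\in(0,1)$, and throughout

$$\epsilon=1-\alpha .$$

For $f$ on $S$, $w$ on $S\times A$ and a stationary randomised policy $\pi$, write

$$(pf)(i,u)=\sum_jp(i,j,u)f(j),\qquad(\pi w)(i)=\sum_u\pi(i,u)w(i,u),$$

$$P_\pi f=\pi(pf),\qquad T_\pi f=\pi k+\alpha P_\pi f,\qquad R_\pi=\sum_{n\ge0}\alpha^nP_\pi^n .$$

The discounted cost of $\pi$ is $V_\pi=R_\pi(\pi k)$, and we put $Q_\pi=k+\alpha pV_\pi$. The value function $V^*$ is the unique solution of $V^*(i)=\min_u(k+\alpha pV^*)(i,u)$. Products, powers, absolute values and inequalities of vectors are componentwise.

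Let $a(n),b(n)\in(0,1)$ be non-increasing, with

$$\sum_n a(n)=\sum_n b(n)=\infty,\qquad\sum_n b(n)^2<\infty,\qquad a(n)=o(b(n)).$$

The algorithm starts at an index $n_0$, from a policy $\pi_{n_0}$ and a vector $V_{n_0}\in[0,1/\epsilon]^S$. At step $n$ there are delays $\tau_n(i,j)$, $\bar\tau_n(i,u,j)$, $\hat\tau_n(i)$ in $\{0,\dots,n-n_0\}$, with $\tau_n(i,i)=0$. The critic sees the policy $\varphi_n(i,\cdot)=\pi_{n-\hat\tau_n(i)}(i,\cdot)$.

The iterates and delays are adapted to a filtration $\{\mathcal F_n\}$. The simulated transitions $\xi_n(i)$ and $\eta_n(i,u)$ are $\mathcal F_{n+1}$-measurable, with conditional laws $P_{\varphi_n}(i,\cdot)$ and $p(i,\cdot,u)$ given $\mathcal F_n$. The critic is

$$V_{n+1}(i)=(1-b(n))V_n(i)+b(n)\left[(\varphi_nk)(i)+\alpha V_{n-\tau_n(i,\xi_n(i))}(\xi_n(i))\right].\tag{1}$$

The actor receives

$$\hat q_n(i,u)=k(i,u)+\alpha V_{n-\bar\tau_n(i,u,\eta_n(i,u))}(\eta_n(i,u)).$$

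The *exponential actor* starts from a strictly positive policy and sets

$$\pi_{n+1}(i,u)\propto\pi_n(i,u)\exp\big(a(n)[V_n(i)-\hat q_n(i,u)]\big).\tag{2}$$

The term $V_n(i)$ cancels in the normalisation. The *projected actor* of Borkar & Konda (1997) singles out an action $u_0$ and sets

$$[\pi_{n+1}(i,u)]_{u\ne u_0}=\Pi\Big(\big[\pi_n(i,u)+a(n)\{\pi_n(i,u)(V_n(i)-\hat q_n(i,u))+\phi_n(i,u)\}\big]_{u\ne u_0}\Big).\tag{3}$$

Here $\Pi$ is the projection onto $\{x\ge0:\sum_ux_u\le1\}$, the remaining mass goes to $u_0$, and $\{\phi_n\}$ is a given noise sequence tending to zero almost surely.

Our model differs from theirs in three further respects. Every component is updated at every step. Each row of the policy is transmitted as a whole. The delays may depend on past samples, as in Tsitsiklis (1994).

Let $t(n)=\sum_{m=n_0}^{n-1}a(m)$. The *age* of a delay $d$ at step $n$ is $t(n)-t(n-d)$. The delays are of *class* $(h_a,h_c)$ if, almost surely for all large $n$, every $\bar\tau_n$ has age at most $h_a$, and every $\tau_n$ and $\hat\tau_n$ has age at most $h_c$. They are *in order* if the index read on each link is non-decreasing in $n$. For $a(n)=n^{-\kappa}$, $1/2<\kappa<1$, age $h$ corresponds to about $hn^\kappa$ steps.

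*Normalisation.* The theorems are stated in the above units. In all lemmas, constructions and proofs we multiply $k$, $V_n$ and $\phi_n$ by $\epsilon$, and divide $a(n)$ by $\epsilon$. This leaves the policies unchanged and divides ages by $\epsilon$. In the new units,

$$0\le k\le\epsilon,\qquad0\le V_n,\ V_\pi,\ Q_\pi,\ \hat q_n\le1 .$$

## 3. Variance estimates

Fix a policy $\pi$, and abbreviate $P=P_\pi$, $R=R_\pi$, $W=V_\pi$, $Q=Q_\pi$. For $w,w'$ on $S\times A$ define

$$\mathrm{Cov}(w,w')=\pi(ww')-(\pi w)(\pi w'),\qquad\langle w,w'\rangle=R\,\mathrm{Cov}(w,w'),\qquad\|w\|=\langle w,w\rangle^{1/2}.$$

These are vectors indexed by $S$. The Cauchy–Schwarz and triangle inequalities hold in each component. Put

$$v=\mathrm{Cov}(Q,Q),\qquad m=\|Q\|^2=Rv .$$

*Lemma 1.*

(a) $m\le1/4$.

(b) *If $f=Rg$, then* $\|\alpha pf\|^2\le2(\max_i|f(i)|)\,R|g|$.

(c) *If $|w|\le\alpha p\psi$, then* $\|w\|^2\le R(\psi^2)$.

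(d) *If $\mu=Rg$ with $g\ge0$ and $\mu\le1$, then*

$$\alpha P(\mu^{3/4})\le\alpha^{1/4}\mu^{3/4},\qquad R(\mu^{3/2})\le3\mu/\epsilon .$$

*Proof.* (a) Since $Q=\epsilon(k/\epsilon)+\alpha pW$, convexity gives $Q^2\le k+\alpha p(W^2)$. Thus $v\le\pi k+\alpha P(W^2)-W^2$. Applying $R$ gives $m\le W-W^2\le1/4$.

(b) Since $\alpha Pf=f-g$,

$$\mathrm{Cov}(\alpha pf,\alpha pf)\le\alpha P(f^2)-(f-g)^2\le\alpha P(f^2)-f^2+2fg .$$

Applying $R$ gives $\|\alpha pf\|^2\le-f^2+2R(fg)$.

(c) We have $\mathrm{Cov}(w,w)\le\alpha P(\psi^2)$ and $\alpha RP=R-I$.

(d) The first claim follows from Jensen's inequality and $\alpha P\mu\le\mu$. For the second, convexity and $\mu\le1$ give

$$\alpha^{3/2}P(\mu^{3/2})\ge(\mu-g)^{3/2}\ge\mu^{3/2}-\tfrac32g .$$

Applying $R$ gives $(1-\sqrt\alpha)R(\mu^{3/2})\le\frac32\mu$. Finally, $1-\sqrt\alpha\ge\epsilon/2$. □

Now let the policy move according to

$$\dot\pi(i,u)=\pi(i,u)\big((\pi q)(i)-q(i,u)\big),\tag{4}$$

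where $q=q(t)$ is piecewise constant with entries in $[0,1]$. Derivatives are taken away from its jumps. For fixed $w$, the derivative of $\pi w$ is $-\mathrm{Cov}(q,w)$. Differentiating $W=\pi(k+\alpha pW)$ therefore yields

$$\dot W=-\langle q,Q\rangle=-m-\langle q-Q,Q\rangle .\tag{5}$$

Thus $m$ is the rate of improvement when the actor has exact, current information.

*Lemma 2. Let $0<\delta\le1/2$ and $\mu=m+\delta$. At any time at which $\|q-Q\|^2\le\mu$, we have*

$$|\dot W|\le2\mu,\qquad|\dot\mu|\le9\mu .$$

*Proof.* The hypothesis gives $\|q\|\le2\sqrt\mu$. Hence

$$|\dot W|\le R|\mathrm{Cov}(q,Q)|\le\|q\|\,\|Q\|\le2\mu\le2 .$$

Since $\dot Q=\alpha p\dot W$, lemma 1(b) gives $\|\dot Q\|^2\le8\mu$. Parts (a) and (b) also give $\|\alpha pm\|^2\le m/2$.

Differentiate $m=\pi((Q-W)^2)+\alpha Pm$ and use $\pi(Q-W)=0$. This gives

$$\dot m=-\langle q,(Q-W)^2\rangle+2\langle Q,\dot Q\rangle-\langle q,\alpha pm\rangle .$$

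The first term is at most $m$ in absolute value, because $|q-\pi q|\le1$. By Cauchy–Schwarz, the other two are at most $2\sqrt8\,\mu$ and $\sqrt2\,\mu$. The sum is at most $9\mu$. □

## 4. Convergence analysis

In this section the actor is (2), and the normalised ages are eventually bounded by

$$h_a=\epsilon^{1/2}/200,\qquad h_c=\epsilon^{3/2}/200 .\tag{6}$$

We first remove the noise. Let

$$q_n(i,u)=E[\hat q_n(i,u)\mid\mathcal F_n]=k(i,u)+\alpha\sum_jp(i,j,u)V_{n-\bar\tau_n(i,u,j)}(j).$$

The martingale series $N=\sum_na(n)(\hat q_n-q_n)$ converges almost surely. Put $q(t)=q_n$ on $[t(n),t(n+1))$, and define, path by path,

$$\pi(t)(i,u)\propto\pi_{n_0}(i,u)\exp\Big(-N(i,u)-\int_0^tq(s)(i,u)\,ds\Big).\tag{7}$$

This solves (4) exactly, and $\pi(t(n))-\pi_n\to0$. From now on $W,Q,m,P$ and $\|\cdot\|$ refer to $\pi(t)$. Since $W$ and $m$ are smooth functions of the policy, they are Lipschitz in $t$.

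Write the bracket in (1) as $y_n+M_{n+1}$, where $y_n$ is its conditional mean. As in Tsitsiklis (1994), define

$$Z_{n_0}=0,\qquad Z_{n+1}=(1-b(n))Z_n+b(n)M_{n+1}.$$

Since $\sum b(n)M_{n+1}$ converges and $\sum b(n)=\infty$, we have $Z_n\to0$ almost surely. Moreover,

$$V_{n+1}-Z_{n+1}=(1-b(n))(V_n-Z_n)+b(n)y_n .\tag{8}$$

Fix a sample path on which these convergences and the bounds (6) hold.

*Lemma 3. Let $B>0$, and let $\psi(t)\in(0,1]^S$ be Lipschitz and bounded away from zero. Suppose that for all large $t$,*

$$|\dot W|\le B\psi,\qquad|\dot\psi|\le9\psi,\qquad\alpha P\psi\le\alpha^{1/4}\psi .$$

*Then for all large $n$ and $t$,*

$$|V_n-W(t(n))|\le\tfrac18B\sqrt\epsilon\,\psi(t(n)),\qquad|q(t)-Q(t)|\le\tfrac18B\sqrt\epsilon\,\alpha p\psi(t).$$

*Proof.* Let

$$\rho=\limsup_n\max_i\frac{|V_n(i)-W(t(n))(i)|}{\psi(t(n))(i)}<\infty .$$

For large $r,s$ with $|r-s|\le h$, the hypotheses give

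$$\psi(r)\le e^{9h}\psi(s),\qquad|W(r)-W(s)|\le Bhe^{9h}\psi(s).$$

Consequently,

$$|V_l-W(s)|\le e^{9h}(\rho+Bh)\psi(s)+o(1)\qquad\text{whenever }|t(l)-s|\le h .\tag{9}$$

Fix $i$ and put $s=t(n-\hat\tau_n(i))$. Since $\varphi_n(i,\cdot)=\pi(s)(i,\cdot)+o(1)$ and $W(s)=T_{\pi(s)}W(s)$,

$$y_n(i)-W(s)(i)=\alpha\sum_jP_{\pi(s)}(i,j)\big[V_{n-\tau_n(i,j)}(j)-W(s)(j)\big]+o(1).$$

All the times involved lie in $[t(n)-h_c,t(n)]$. By (9) and the third hypothesis, the right side is at most $\alpha^{1/4}e^{9h_c}(\rho+Bh_c)\psi(s)(i)+o(1)$ in absolute value. Passing from $s$ to $t(n)$, we obtain

$$|y_n-W(t(n))|\le\rho'\psi(t(n))+o(1),\qquad\rho'=e^{18h_c}(\alpha^{1/4}\rho+2Bh_c).$$

The increments of $W(t(n))$ and $\psi(t(n))$ are $O(a(n))=o(b(n))$. By (8), the vector

$$e_n=|V_n-Z_n-W(t(n))|-\rho'\psi(t(n))$$

therefore satisfies $e_{n+1}\le(1-b(n))e_n+o(b(n))$. Hence $\limsup e_n\le0$, which gives $\rho\le\rho'$.

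Since $18h_c\le\epsilon/8$ and $\alpha^{1/4}\le e^{-\epsilon/4}$, it follows that

$$\rho\le\frac{2Bh_ce^{\epsilon/8}}{1-e^{-\epsilon/8}}\le\frac{21Bh_c}\epsilon=\frac{21}{200}B\sqrt\epsilon .$$

This proves the first claim. For the second, apply (9) with $h=h_a$ and $s=t(n)$ to each value read by the actor, and note that $e^{9/200}\cdot22/200<1/8$. The $o(1)$ terms are absorbed because $\psi$ is bounded away from zero. □

**Theorem 1.** *Consider any finite MDP with costs in $[0,1]$ and any $\alpha\in(0,1)$. If the delays are of class*

$$\left(\frac{(1-\alpha)^{3/2}}{200},\ \frac{(1-\alpha)^{5/2}}{200}\right),$$

*then the algorithm* (1), (2) *satisfies $V_n\to V^*$ and $V_{\pi_n}\to V^*$ with probability one.*

*Proof.* Let $H(\delta)$ be the statement that $\|q-Q\|^2\le m+\delta$ for all large $t$.

*Step 1: $H(1/2)$ holds.* Let $\beta=\limsup_t\max_i\|q-Q\|(i)$, which is finite. By (5) and lemma 1(a), lemma 3 applies with $\psi\equiv1$ and $B=\beta+1$. Since $R1=1/\epsilon$, lemma 1(c) gives $\beta\le(\beta+1)/8$. Thus $\beta\le1/7$.

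*Step 2: $H(\delta)$ implies $H(\delta/4)$ for $\delta\le1/2$.* Put $\mu=m+\delta=R(v+\epsilon\delta)\le1$. By lemmas 1(d) and 2, lemma 3 applies with $\psi=\mu^{3/4}$ and $B=2$. Parts (c) and (d) of lemma 1 now give, for large $t$,

$$\|q-Q\|^2\le\frac\epsilon{16}R(\mu^{3/2})\le\frac{m+\delta}4 .\tag{10}$$

This implies $H(\delta/4)$. By induction, (10) holds eventually for arbitrarily small $\delta$.

*Step 3: $W(t)$ converges.* By (5) and (10), eventually

$$\dot W\le-m+\tfrac12\sqrt{m(m+\delta)}\le-m/2+\delta/4 .$$

Hence $F=\sum_iW(i)$ satisfies

$$\dot F\le-\tfrac12\sum_im(i)+o(1).\tag{11}$$

Let $\mathcal E$ be the finite set of cost vectors of deterministic policies. If $m=0$ at a policy, then $Q(i,u)=W(i)$ for every action it uses, so that $W\in\mathcal E$.

Take any level $c$ which is not the sum of the components of a member of $\mathcal E$. By compactness, $\sum_im(i)$ is bounded away from zero when $F$ is near $c$. By (11), $F$ cannot cross this level upwards at large times. Such levels are dense, so $F$ converges.

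Integrating (11) over $[t,t+1]$ and using the Lipschitz continuity of $m$, we get $m\to0$. The continuous path $W(t)$ thus approaches the finite set $\mathcal E$, and has a limit $W_\infty$.

*Step 4: The limit is optimal.* Apply lemma 3 as in step 2. Since $m\to0$ and $\delta$ is arbitrarily small, we find that $V_n\to W_\infty$ and $q(t)\to Q_\infty=k+\alpha pW_\infty$. By (7), $\pi(t)(i,u)\to0$ unless $u$ minimises $Q_\infty(i,\cdot)$. Passing to the limit in $W=\pi Q$ gives $W_\infty(i)=\min_uQ_\infty(i,u)$. Hence $W_\infty=V^*$. □

## 5. Counterexamples

In this section $\hat\tau_n\equiv0$, and $\epsilon$ is fixed and smaller than a suitable absolute constant. The step-sizes are any sequences allowed in § 2, and the starting index $n_0$ is large. The symbol $o(1)$ now denotes a quantity bounded, *uniformly over the whole run*, by a deterministic function of $n_0$ that tends to zero.

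By the maximal inequality for martingales, the event

$$\sup_n\max_i\Big|\sum_{l=n_0}^nb(l)M_{l+1}(i)\Big|\le\Big(\sum_{l\ge n_0}b(l)^2\Big)^{1/4}$$

has probability $1-o(1)$, whatever the delays. On it, summation by parts gives $Z_n=o(1)$. For the projected actor we also require $\phi_n=o(1)$, which again has probability $1-o(1)$. We work on this event throughout.

Let $K=(\sup_{n\ge n_0}a(n)/b(n))^{-1/2}$. The *slot* starting at step $n$ is the shortest run of consecutive steps from $n$ over which the $b$'s sum to at least $K$. Its *output* is the critic iterate at its end. We have $K\to\infty$, while a slot lasts only $o(1)$ on the time scale $t$.

*Lemma 4. Suppose that one of the following rules is adopted at some step. Its conclusion holds from the end of the slot starting at that step, for as long as the rule is kept.*

(a) *If the critic has no delays, then* $V_n=V_{\pi_n}+o(1)$.

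(b) *If processor $i$ of the critic reads all its inputs from one fixed past iterate $U$, then* $V_n(i)=(T_{\pi_n}U)(i)+o(1)$.

*Proof.* In case (a), let $e_n=\max_i|V_n-Z_n-V_{\pi_n}|(i)$. In case (b), let $e_n=|V_n-Z_n-T_{\pi_n}U|(i)$. The policy moves by $O(a(n))$ per step, and $T_\pi$ is an $\alpha$-contraction in the maximum norm. In both cases (8) therefore gives

$$e_{n+1}\le(1-\epsilon b(n))e_n+b(n)\,o(1).$$

After a slot, $e_n=O(e^{-\epsilon K})+o(1)$. □

Short delays within the critic can be chained to retain old information for a long time. We call the following arrangement the *register scheme* with frame length $\lambda$.

Frame $j\ge0$ starts at the first step with $t(n)\ge j\lambda$. Two past iterates of the critic are designated as registers $U^+$ and $U^-$. Initially both are $V_{n_0}$. Each frame opens with two slots, one for each register, and the output of each slot becomes the new content of its register. In its slot, a register $U$ is treated in one of two ways.

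- It is *refreshed*: the critic runs without delay, and the new content is $V_{\pi_n}+o(1)$.
- It is *carried*: all processors read $U$, and the new content is $T_{\pi_n}U+o(1)$.

For the rest of the frame, each processor $i$ reads one register of our choice. We say that it *displays* that register. After one more slot, its value is $(T_{\pi_n}U^\pm)(i)+o(1)$.

The scheme is only a choice of the delays $\tau_n$, and for large $n_0$ all its ages are at most $2\lambda$. The restriction $\tau_n(i,i)=0$ will not interfere. No state below is its own successor, except for one whose critic value is identically zero.

### 5.1 *Example 1*

Let $L=\lceil\epsilon^{-1/2}\rceil$ and $G=1/(4L)$. The states are the *nodes* $i\in\{-L,\dots,L\}$ and two *relays* $i^+,i^-$ for each node. A node and its relays are *inner* if $|i|<L$, and *outer* otherwise. The actions are $+$ and $-$, and the transitions are as follows.

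- At node $i$, action $\pm$ leads to $i^\pm$.
- From an inner relay $i^\pm$, either action leads to node $i\pm1$.
- From an outer relay $i^\pm$, either action leads to node $0$ with probability $\epsilon$, and to node $i$ otherwise.

Define a position $\ell$ by $\ell(i)=i$ at nodes, $\ell(i^\pm)=i\pm1$ at inner relays, and $\ell(i^\pm)=i$ at outer relays. Put

$$W^0=\tfrac12+G\ell\in[\tfrac14,\tfrac34].$$

The cost does not depend on the action. It is $\epsilon W^0+\alpha\epsilon(W^0-\frac12)$ at outer relays and $\epsilon W^0$ elsewhere, and so lies in $[0,\epsilon]$.

For a policy $\pi$, let $x(i)=\pi(i,+)-\pi(i,-)$ at inner nodes, and $x=0$ elsewhere. Direct substitution gives

$$T_\pi W^0=W^0+\alpha Gx,\qquad V_\pi=W^0+\alpha GR_\pi x .\tag{12}$$

In particular, $W^0$ is the cost of the uniform policy.

*Lemma 5. Let $|x|\le1/L$ and $y\ge0$.*

(a) *If $x\ge-y\epsilon$, then* $V_\pi\ge W^0-yG$.

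(b) *If $x\le-y\epsilon$ at all inner nodes, then* $V_\pi\le W^0-yG/16$.

(c) *If $x\ge-201\epsilon$, then* $V_\pi(0)-V^*(0)\ge1/5$.

*Proof.* Part (a) is immediate from (12).

For (b), fix an initial state $z$. Let $\omega_1,\omega_2,\omega_3,\omega_4$ be the masses which the probability vector $\epsilon R_\pi(z,\cdot)$ gives to inner nodes, inner relays, outer nodes and outer relays. The transition rules give $\omega_2\le\omega_1+\epsilon$ and $\omega_4\ge\alpha\omega_3$.

Let $f=\ell^2/L^2$. At an inner node,

$$P_\pi f-f=(1+2ix(i))/L^2\le3\epsilon .$$

This difference is $0$ at inner relays and outer nodes, and $-\epsilon$ at outer relays. The identity $f=R_\pi(\epsilon f-\alpha(P_\pi f-f))$ therefore gives, for $\epsilon\le0.01$,

$$1\ge f(z)\ge\omega_3+(1+\alpha)\omega_4-3\omega_1\ge1.49(\omega_3+\omega_4)-3\omega_1\ge1.49(0.99-2\omega_1)-3\omega_1 .$$

Hence $\omega_1\ge0.079$ and $\alpha\omega_1\ge1/16$. Now use (12).

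For (c), consider the policy that always chooses $-$. By (12), its cost at node $-L$ is at most $1/4$. It reaches that node from $0$ in $2L$ steps, so $V^*(0)\le\frac14+2L\epsilon$. By (a), $V_\pi(0)\ge\frac12-201G$. Both $L\epsilon$ and $G$ are $O(\sqrt\epsilon)$. □

**Theorem 2.** *There are absolute constants $C$ and $\alpha_0<1$ such that, for every $\alpha\in[\alpha_0,1)$, some MDP with two actions, $O((1-\alpha)^{-1/2})$ states and costs in $[0,1]$ has the following property. Start* (1), (2) *at a large index $n_0$, from $V_{n_0}=0$ and the uniform policy. In each of the cases*

(i) *class $(C(1-\alpha)^{3/2},\,0)$, with all links in order,*

(ii) *class $(0,\,C(1-\alpha)^{5/2})$, with $\hat\tau_n\equiv0$,*

*there are adapted delays for which, with probability tending to one as $n_0\to\infty$,*

$$V_{\pi_n}(0)-V^*(0)\ge\frac1{5(1-\alpha)}\qquad\text{for all }n\ge n_0 .$$

*Proof.* We use the MDP above. Since $201\epsilon\le1/L$ for small $\epsilon$, lemma 5(c) shows that it suffices to keep $-201\epsilon\le x_n\le\epsilon$.

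At an inner node, let $\theta_n(i)=\log(\pi_n(i,+)/\pi_n(i,-))$, so that $x_n(i)=\tanh(\theta_n(i)/2)$. Transitions out of nodes are deterministic, and (2) becomes

$$\theta_{n+1}(i)=\theta_n(i)+\alpha a(n)\big[(\text{value read for }i^-)-(\text{value read for }i^+)\big].\tag{13}$$

*Case* (i). The critic has no delays. Put $T=100\epsilon/G=O(\sqrt\epsilon)$. Let $\nu_0$ be the end of the first slot, until which the actor has no delays either. For $j\ge1$, let $\nu_j$ be the first index with $t(\nu_j)\ge jT$.

For $\nu_{2j}\le n<\nu_{2j+2}$, every link into the actor reads $U=V_{\nu_{2j}}$, with one exception. For each inner node $i$, the link from $i^+$ changes over to $U'=V_{\nu_{2j+1}}$ at a step $\sigma(i)\in[\nu_{2j+1},\nu_{2j+2}]$. By (13), the value of $\theta_{\nu_{2j+2}}(i)$ resulting from each choice is known at step $\nu_{2j+1}$. Choose $\sigma(i)$ to minimise its absolute value. These delays are adapted and in order, and their ages are at most $3T$.

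We claim that

$$|\theta_{\nu_{2j}}|\le\max\{t(\nu_0),a(n_0)\}=o(1)\qquad\text{for all }j .$$

This is clear for $j=0$. Suppose that it holds for $j$. Then $U=W^0+o(1)$ by lemma 4(a). Until the changeover, $\theta(i)$ thus decreases at rate $2\alpha G+o(1)$. At step $\nu_{2j+1}$ it equals $-200\alpha\epsilon+o(1)$, so that $x\le-90\epsilon$ at all inner nodes.

Lemmas 4(a) and 5(b) give $U'\le W^0-5G$. After the changeover, $\theta(i)$ therefore increases at rate at least $3\alpha G-o(1)$. The earliest changeover makes $\theta_{\nu_{2j+2}}(i)$ positive, and the latest makes it negative. Consecutive choices give values differing by at most $a(n_0)$. This proves the claim for $j+1$.

It follows also that $-400\epsilon-o(1)\le\theta_n\le o(1)$ at all times. This gives the required bounds on $x_n$.

*Case* (ii). The actor has no delays. Let $r(t)$ be the periodic function which starts at $0$, falls to $-100\epsilon$ with slope $-G/4$, and returns to $0$ with slope $G/4$. Use the register scheme with

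$$J=\Big\lfloor\frac1{400\epsilon}\Big\rfloor,\qquad\lambda=\frac{400\epsilon}{GJ}=O(\epsilon^{3/2}).$$

Half a period of $r$ is then $J$ frames. We take $\epsilon$ small enough that $2\lambda\le\epsilon$.

Refresh $U^+$ in frames $0,2J,4J,\dots$, and refresh $U^-$ in frames $J,3J,\dots$. Otherwise carry them. If $x(i)<r$ at the start of a frame, let $i^+$ display $U^-$ and let $i^-$ display $U^+$. If not, do the opposite. All states other than inner relays display $U^+$.

We show by induction that $|x(i)-r|\le\lambda$ at the start of every frame, for every inner node. This holds initially. Suppose that it holds up to the start of the present frame. By (13), $x$ moves at speed at most $1/2$. Hence $|x(i)-r|\le2\lambda\le\epsilon$ up to the end of the present frame, and in particular

$$-101\epsilon\le x\le\epsilon .\tag{14}$$

At a refresh of $U^+$ we have $x\ge-\epsilon$. At a refresh of $U^-$ we have $x\le-99\epsilon$ at inner nodes. By lemma 5, just after their respective refreshes,

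$$U^+\ge W^0-G-o(1),\qquad U^-\le W^0-6G .$$

The initial content $U^-=0$ also satisfies the second bound. By (12) and (14), for $0\le y\le6$,

$$W^0-(y+101\epsilon)G\ \le\ T_\pi(W^0-yG)\ \le\ W^0-(y-7\epsilon)G .$$

A displayed value comes from a refreshed or initial register through at most $2J$ applications of the monotone maps $T_\pi$, each with error $o(1)$. Here $J$ is fixed and $202J\epsilon\le0.505$. Thus a state displaying $U^+$ shows at least $W^0-2G$, and a state displaying $U^-$ shows at most $W^0-5G$.

Since $W^0(i^+)-W^0(i^-)=2G$, the bracket in (13) is at least $G$ if $x(i)<r$ at the start of the frame, and at most $-5G$ otherwise. This holds after the first three slots of the frame. Over the frame, $x(i)$ therefore moves upwards in the first case and downwards in the second, by between $\lambda G/3-o(1)$ and $\lambda/2+o(1)$.

Meanwhile $r$ moves by at most $\lambda G/4+o(1)$. So $x(i)-r$ moves in the same direction as $x(i)$, by at most $\lambda$. This completes the induction, and (14) holds forever.

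The normalised ages in the two cases are $O(\epsilon^{1/2})$ and $O(\epsilon^{3/2})$. Multiplying by $\epsilon$ returns to the original units. □

For $a(n)=n^{-\kappa}$ with $1/2<\kappa<1$, theorems 1 and 2 identify the critical growth of the delays for the exponential actor. Delays of $o(n^\kappa)$ steps are harmless on every MDP. For every $h>0$, delays eventually bounded by $hn^\kappa$ steps can prevent convergence on some MDP.

### 5.2 *Example 2*

Let $S=\{0,1,2\}$ and $A=\{u_0,u_1\}$. State $0$ is absorbing and has no cost. States $1$ and $2$ have normalised cost $\epsilon$. State $2$ always leads to $1$. At state $1$, action $u_0$ leads to $0$ and action $u_1$ leads to $2$.

Write $y=\pi(1,u_0)$. For the indicator $f$ of $\{1,2\}$ we have $T_\pi f\ge f-y$. This gives the first bound below, and solving for $V_\pi$ gives the second:

$$V_\pi\ge1-\frac y\epsilon\ \text{ on }\{1,2\},\qquad V_\pi(1)=\frac{\epsilon(1+\alpha(1-y))}{1-\alpha^2(1-y)}\le\frac{2\epsilon}y .\tag{15}$$

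**Theorem 3.** *There are absolute constants $C$ and $\alpha_0<1$ such that the following holds for $\alpha\in[\alpha_0,1)$. Run* (1), (3) *on this MDP from a large index $n_0$, with $V_{n_0}=0$ and $\pi_{n_0}(1,u_0)\le(1-\alpha)/100$. There are deterministic delays of class $(0,\,C(1-\alpha)^3)$ for which, with probability tending to one as $n_0\to\infty$,*

$$\liminf_nV_{\pi_n}(1)\le\frac{0.1}{1-\alpha},\qquad\limsup_nV_{\pi_n}(1)\ge\frac{0.99}{1-\alpha}.$$

*Proof.* We have $V_n(0)=0$ for all $n$. The actor has no delays, so (3) reads

$$y_{n+1}=\Pi_{[0,1]}\big(y_n-a(n)[(1-y_n)D_n+\phi_n(1,u_1)]\big),\qquad D_n=V_n(1)-\epsilon-\alpha V_n(2),$$

where $|D_n|\le1$. Use the register scheme with

$$T=60\epsilon,\qquad J=\lfloor10^{-4}/\epsilon\rfloor,\qquad\lambda=T/J=O(\epsilon^2).$$

Group the frames into cycles. Each cycle has a first phase of $J$ frames and a second phase of $4J$ frames. Refresh $U^+$ at the start of the first phase and $U^-$ at the start of the second, and otherwise carry them. In the first phase, state $1$ displays $U^-$ and state $2$ displays $U^+$. In the second phase they exchange roles. These delays are deterministic.

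We prove by induction that each cycle starts with $y\le\epsilon/100$, and that each second phase starts with $y\ge20\epsilon$. Consider a cycle starting with $y\le\epsilon/100$, the claims being known for earlier cycles. Since $y$ moves at speed at most $1+o(1)$, we have $y\le301\epsilon$ throughout this cycle. All bounds on registers below refer to states $1$ and $2$.

By (15), the refreshed $U^+$ is at least $0.99-o(1)$. An application of $T_\pi$ lowers its minimum by at most $y$, and $5J\cdot301\epsilon<0.16$. So displays of $U^+$ in this cycle are at least $3/4$.

The register $U^-$ is initially zero. By (15), it is at most $0.1+\epsilon+o(1)$ after a refresh with $y\ge20\epsilon$. An application of $T_\pi$ raises its maximum by at most $\epsilon$, and $5J\epsilon<0.001$. So its displays are at most $1/4$ until the next refresh.

In the first phase we therefore have $D_n\le-1/2$, except during the first three slots of each frame. These slots have total duration $o(1)$ in a cycle. The phase thus ends with $20\epsilon\le y\le61\epsilon$. In particular, the bound on displays of $U^-$ continues to hold after its refresh.

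In the second phase, outside the slots, $D_n\ge1/2-\epsilon$, and the increment of $y$ before projection is at most $-a(n)/3$. Since $4T/3=80\epsilon>61\epsilon$, the iterate reaches $0$ during this phase. After that it can rise only during slots, so the cycle ends with $y=o(1)\le\epsilon/100$. This completes the induction.

The two limits now follow from (15). The ages are $O(\epsilon^3)$ in the original units. □

For $\alpha$ sufficiently close to 1, these delays satisfy the hypothesis of theorem 1. With the same MDP, step-sizes, delays and strictly positive initial policy, the exponential actor converges to the optimum.

## 6. Further directions

*Restricted delays:* The register scheme needs out-of-order delivery, and the delays in theorem 2 use feedback from the iterates. We do not know the margins of the exponential actor when the critic's links are in order, or when the delays are independent of the samples. Nor have we determined the margin for $\hat\tau_n$ alone.

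*The projected actor:* Theorem 3 bounds its margin only from above. A matching convergence theorem would have to control the projection and the added noise near the faces of the simplex.

*Partial updates:* Our counterexamples remain valid in any model that permits all components to be updated at once. Extending theorem 1 to update sets and local clocks would require control of the imbalance between the clocks, in addition to the ages.
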